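\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\numberwithin{equation}{section}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Minimax rates and the exact root-$n$ threshold for single-index models with covariate measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-index model when the covariates inside the unknown link are observed with additive error and their distribution is unspecified. We determine the minimax rate for the index, up to constant factors, by one formula that covers ordinary smooth and supersmooth errors and remains valid as the error shrinks. Let the link have smoothness $s>3/2$ and the covariate density smoothness $\alpha>0$. If the characteristic function of the error decays polynomially with order $b$, the index is root-$n$ estimable if and only if $\min(s,\alpha)\ge b$ and $s+\alpha\ge 2b+1/2$. Otherwise the rate is $n^{-(s+\alpha)/(2b+\gamma)}$, where $\gamma=\max(2s,2\alpha,s+\alpha+1/2)$. For normal error with standard deviation $\sigma$, root-$n$ estimation is possible if and only if $\sigma=O(n^{-1/(2s+2\alpha)}\sqrt{\log n})$. The optimal estimator needs neither an extrapolant nor a linearity condition on the covariates.
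\end{abstract}

\noindent{\footnotesize{\it AMS Subject Classifications}: primary 62G05, 62C20; secondary 62G08, 62G20}

\section{Introduction}

A standard way to keep a nonparametric regression on several covariates tractable is to let them act through one linear combination. This gives the single-index model
\begin{equation}\label{SIM}
Y=g(\beta^TX)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
where $X\in\mathbb R^p$, $p\ge2$ is fixed, the link $g$ is unknown and $\|\beta\|=1$. When $X$ is observed, $\beta$ can be estimated at the root-$n$ rate; see, for example, H\"ardle, Hall and Ichimura (1993). We ask what remains of this property when the data are $n$ independent copies of $(W,Y)$, with
\begin{equation}\label{EV}
W=X+U.
\end{equation}
Here $U$ is independent of $(X,Y)$ and has a known characteristic function $\phi_U$. Some coordinates of $U$ may be zero. The law of $X$ is unknown.

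Several sufficient conditions for root-$n$ estimation are available. Carroll and Li (1992) and Li and Yin (2007) used linearity or normality of the covariate distribution. Liang and Wang (2005) treated partially linear single-index models in which the error stays outside the link. Yang, Tong and Li (2016), whose paper is our starting point, set out to estimate $\beta$ in (\ref{SIM})--(\ref{EV}) with normal $U$ and no model for $X$. They adapted the SIMEX method of Cook and Stefanski (1994), and obtained the root-$n$ rate by assuming that the extrapolant is exact. Dong, Otsu and Taylor (2021) gave conditions under which a density-weighted average derivative is root-$n$ estimable by deconvolution. For regression functions known up to a parameter, Butucea and Taupin (2008) derived upper bounds, and Evdokimov and Zeleneev (2023) obtained root-$n$ estimators when the error variance tends to zero fast enough.

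Sharp rates are known in related problems. Fan and Truong (1993) found them for univariate regression with errors in variables, and Butucea (2007) for the integrated square of a deconvolved density. For the index, we know of no published result that says when the root-$n$ rate is attainable, or what replaces it when it is not.

We answer both questions. First, we construct an estimator whose risk is bounded by an explicit quantity $r_n$ for every error law with a nonvanishing characteristic function. Second, we prove that no estimator improves on $r_n$, under a regularity condition satisfied by normal, Laplace and gamma errors. The two bounds agree with no logarithmic gap, including on the boundary of the root-$n$ region. Third, we obtain the resulting thresholds. They show that a smooth link cannot compensate for a rough covariate density, and that an index structure does not remove the curse of dimensionality when many covariates carry independent errors.

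Section 2 presents the estimator and the two bounds. Section 3 works out ordinary smooth and normal errors, and Section 4 concludes. The Appendix contains the proofs of the theorems.

\section{Main Results}

\subsection{Methodology}

The method rests on the following fact. Inside a small window on which the link is strictly monotone, the average conditional covariance of $X$ and $Y$ given $\theta^TX$ vanishes only for $\theta=\pm\beta$. We estimate this covariance for each $\theta$ and look for a zero. The tuning parameters $K,\tau,a,J$ and the mesh $r_n$ are specified in Section 2.2.

Write $\widehat F(\omega)=\int F(x)e^{-i\omega^Tx}dx$, and call the support of $\widehat F$ the spectrum of $F$. Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$.

\medskip\noindent\textbf{(I) Correction step}

For a real Schwartz function $F$ with compact spectrum, put
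$$F^*(w)=(2\pi)^{-p}\int e^{i\omega^Tw}\,\widehat F(\omega)/\phi_U(\omega)\,d\omega .$$
Then $EF^*(x+U)=F(x)$. Divide the sample into $J$ groups, each made of three blocks of size $\lfloor n/(3J)\rfloor$. Within a group, and for $\Phi(x,y)=F_0(x)+yF_1(x)$, let $\hat E_i\Phi$ be the average of $F_0^*(W)+YF_1^*(W)$ over block $i$. It is unbiased for $E\Phi(X,Y)$.

\medskip\noindent\textbf{(II) Estimation step}

Let $\mathcal N$ be a fixed finite $a$-net of the ball $\{\|x\|\le1/2\}$, contained in that ball. Take $x^0\in\mathcal N$ and a unit vector $\theta$. Complete $\theta$ to an orthonormal basis and use it as the coordinate system. Thus $x=(t,z)$ with $t=x_1=\theta^Tx$ and $z\in\mathbb R^{p-1}$, and $X=(T,Z)$.

\textbf{Step 1.} Let $v_0=\chi(\cdot/a)$, and let $\tilde v_0$ have Fourier transform $\chi(\cdot/K)\widehat{v_0}$. Define a window and its band-limited version by
$$v(x)=\prod_{j=1}^pv_0(x_j-x_j^0),\qquad \tilde v(x)=\prod_{j=1}^p\tilde v_0(x_j-x_j^0).$$

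\textbf{Step 2.} Let $\mathcal S$ be the space of real $2\pi$-periodic trigonometric polynomials of degree at most $K$. For $R\in\{Y,Z_1,\ldots,Z_{p-1}\}$, let $\hat u_R\in\mathcal S$ solve the linear equations
\begin{equation}\label{NE}
\hat E_i\big[\tilde v^2(X)\{R-\hat u_R(T)\}u(T)\big]=\tau\int_{-\pi}^{\pi}\hat u_Ru\qquad\text{for all }u\in\mathcal S .
\end{equation}
Use block $i=1$ for $Y$ and block $i=2$ for the $Z_j$. Set $\hat u_R=0$ if the system is singular.

\textbf{Step 3.} On the third block, compute
$$\hat\Psi_j(\theta,x^0)=\hat E_3\big[\tilde v^2(X)\{Z_j-\hat u_{Z_j}(T)\}\{Y-\hat u_Y(T)\}\big]+\tau\int_{-\pi}^{\pi}\hat u_{Z_j}\hat u_Y .$$

\noindent\textbf{(III) Selection step}

Let $\hat Q(\theta)$ be the median of $\max_{j,x^0}|\hat\Psi_j(\theta,x^0)|$ over the $J$ groups. The estimator $\hat\beta$ minimizes $\hat Q$ over a maximal $r_n$-separated subset $\Theta_n$ of the unit sphere.

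\medskip
\emph{Remark 1.} Step (I) is the corrected score principle of Stefanski (1989) and Nakamura (1990). A score that involves no derivative of the link was used for monotone links by Balabdaoui, Groeneboom and Hendrickx (2019). Fitting the two regressions on separate blocks is the double cross-fitting of Newey and Robins (2018). It reduces the second-order error by a factor $K^{1/2}$, which is needed to reach the threshold.

\subsection{Asymptotic properties}

Fix $s>3/2$, $\alpha>0$ and $M\ge1$, and put $m=\min(s,\alpha)$ and $\bar m=\max(s,\alpha)$. Let $H^r$ be the $L^2$-Sobolev space of order $r$. Its norm on a subset is the smallest norm of an extension. Let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy (\ref{SIM}) and the following conditions.
\begin{enumerate}
\item[(C1)] $X$ has a density $f$. On the unit ball $\mathbb B$ we have $f\ge1/M$ and $\|f\|_{H^\alpha(\mathbb B)}\le M$.
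\item[(C2)] $\|g\|_{H^s(-1,1)}\le M$ and $\max_{|t|\le1/2}|g'(t)|\ge1/M$.
\item[(C3)] $\{1+E(Y^2|X=x)\}f(x)\le M$ for all $x$.
\end{enumerate}
The error enters through a nondecreasing function $\kappa:[0,\infty)\to[1,\infty)$.
\begin{enumerate}
\item[(C4)] $|\phi_U(\omega)|\ge1/\kappa(\|\omega\|)$ for all $\omega$.
\item[(C5)] $U=V+V'$ with $V$ and $V'$ independent. There are orthonormal coordinates $\omega=(\omega_1,\omega_\perp)$ and constants $L_0,L_1,\ldots\ge1$ such that, for every multi-index $j$ and all $\omega$,
$$|\partial^j\phi_V(\omega)|\le L_{|j|}(1+\|\omega_\perp\|)^{L_{|j|}}\big/\kappa(|\omega_1|/L_0).$$
Moreover, either (a) $V_2=\cdots=V_p=0$, or (b) $\kappa(r)\le L_0(1+r)^{L_0}$ for all $r$.
\end{enumerate}

\emph{Remark 2.} Conditions (C1) and (C2) are local, and the link need not be monotone. The lower bound on $g'$ excludes constant links, for which $\beta$ is not identified. Condition (C3) allows heteroscedastic and discrete responses. Condition (C4) is used only for the upper bound. Condition (C5) is used only for the lower bound, and says that the decay permitted by (C4) does occur along some direction. Derivative bounds of this kind are customary in deconvolution lower bounds (Fan, 1991).

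\medskip
The index is identified up to sign, so the loss is $\dist(\theta,\beta)=\min(\|\theta-\beta\|,\|\theta+\beta\|)$. Define
\begin{equation}\label{rate}
r_n=\sup_{L\ge1}\min\big\{L^{-(s+\alpha)},\,\mathcal E_n(L)\big\},\qquad
\mathcal E_n(L)=\frac{\kappa(L)}{n^{1/2}L^{m}}+\frac{\kappa(L)^2L^{1/2}}{n}.
\end{equation}
The three terms are the bias, the linear stochastic error and the quadratic stochastic error at frequency $L$.

Let $K$ be the largest positive integer with $\mathcal E_n(4pK)\le(4pK)^{-(s+\alpha)}$, and let $\tau=K^{-2(s+\alpha)}$. Let $J$ be the smallest odd integer with $\gamma_0J\ge2(p+2)$, where $\gamma_0=\min(2\alpha,1/2)/(s+\alpha)$. If no such $K$ exists, or $n<3J$, let $\hat\beta$ be any unit vector. Choose $a\le1/(4\sqrt p)$ so small that (C2) implies $|g'(t)-g'(t')|\le1/(2M)$ for $t,t'\in[-1,1]$ with $|t-t'|\le2a\sqrt p$. The Sobolev embedding permits this because $s>3/2$.

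\begin{theo}\label{UB}
Under (C4), for every $n\ge1$,
$$\sup_{P\in\mathcal P}E_P\,\dist(\hat\beta,\beta)^2\le Cr_n^2 ,$$
where $C$ depends only on $(p,s,\alpha,M)$.
\end{theo}

\begin{theo}\label{LB}
Under (C5), there are $M_*$ and $c>0$, depending only on $p,s,\alpha$ and $(L_j)$, such that for $M\ge M_*$, every $n\ge1$ and every estimator $\tilde\beta$,
$$\sup_{P\in\mathcal P}P\{\dist(\tilde\beta,\beta)\ge cr_n\}\ge1/4 .$$
\end{theo}

Let $\mathcal R_n=\inf_{\tilde\beta}\sup_{\mathcal P}\{E\,\dist(\tilde\beta,\beta)^2\}^{1/2}$. Under (C4) and (C5), the theorems give $\mathcal R_n\asymp r_n$. The constants do not otherwise depend on the error law, which may therefore change with $n$.

The lower bound comes from a resonance. A fast oscillation in the link is nearly erased by the measurement error, and so is a fast oscillation in the covariate density. Their product, however, has a slowly varying part, and this part imitates a rotation of the index. To obtain the quadratic term in (\ref{rate}) we randomize both oscillations and compare two mixtures, as Robins et al.\ (2009) did for functionals without measurement error. Their bound requires perturbations supported in disjoint cells of the sample space, a property that convolution destroys. Lemma \ref{MIX} provides a bound that needs no cells.

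\section{Examples}

Throughout this section $M\ge M_*$, $n\ge\max\{2,\kappa(1)^2\}$ and
$$\gamma=\max(2s,\,2\alpha,\,s+\alpha+1/2).$$
Note that $\gamma<2(s+\alpha)$. Suppose that $\kappa(1)$ is bounded and that $\log\kappa(L)$ is continuous and convex in $\log L$. Then
\begin{equation}\label{simple}
r_n\asymp n^{-1/2}+K_n^{-(s+\alpha)},\qquad\text{where }\ \kappa(K_n)^2K_n^{\gamma}=n .
\end{equation}
Indeed, $1\le K_n^{s+\alpha}\mathcal E_n(K_n)\le2$, so $L=1$ and $L=K_n$ in (\ref{rate}) give the lower estimate. For $L\ge K_n$ the minimum in (\ref{rate}) is at most $K_n^{-(s+\alpha)}$. For $L\le K_n$ it is at most $\max\{\mathcal E_n(1),\mathcal E_n(K_n)\}$, because $\mathcal E_n$ is convex in $\log L$.

\subsection{Ordinary smooth errors}

Let $U=\sigma U_0$ with $0\le\sigma\le1$. Suppose that the coordinates of $U_0$ are independent, and that their characteristic functions satisfy
$$|\phi_i(t)|\ge c(1+|t|)^{-b_i},\qquad|\phi_i^{(j)}(t)|\le C_j(1+|t|)^{-b_i}\quad(j\ge0).$$
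An exactly measured covariate has $b_i=0$, a Laplace error has $b_i=2$, and a gamma error has $b_i$ equal to its shape. Put $b=\sum_ib_i$ and suppose $b>0$.

\begin{coro}\label{OS}
Uniformly in $\sigma\in[0,1]$,
$$\mathcal R_n\asymp n^{-1/2}+(\sigma^{2b}/n)^{(s+\alpha)/(2b+\gamma)}.$$
For fixed $\sigma>0$, $\mathcal R_n=O(n^{-1/2})$ if and only if
$$s\ge b,\qquad\alpha\ge b,\qquad s+\alpha\ge2b+1/2 .$$
\end{coro}

\textbf{Proof:} Condition (C4) holds with $\kappa(r)=C(1+\sigma r)^b$. For (C5)(b), take $V=U$ and the first basis vector $p^{-1/2}(1,\ldots,1)^T$. Each original coordinate $\omega^{(i)}$ satisfies $1+\sigma|\omega_1|\le\sqrt p\,(1+\sigma|\omega^{(i)}|)(1+\|\omega_\perp\|)$, which gives the required bounds with constants free of $\sigma$. In (\ref{simple}) we have $K_n\asymp\min\{n^{1/\gamma},(n/\sigma^{2b})^{1/(2b+\gamma)}\}$. The three inequalities together say that $2(s+\alpha)\ge2b+\gamma$. \eop

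With independent Laplace errors in $q$ covariates, root-$n$ estimation thus requires $2q$ derivatives of both $g$ and $f$. When $s=\alpha$, the exponent and the threshold $s\ge b+1/4$ agree with those of Butucea (2007) for $\int f^2$ in one dimension.

\subsection{Normal errors}

\begin{coro}\label{NO}
Let $U\sim N(0,\Sigma_u)$, where $\Sigma_u$ may be singular and has largest eigenvalue $\sigma^2\le1$. Uniformly in $\Sigma_u$,
$$\mathcal R_n\asymp n^{-1/2}+\big(\sigma/\sqrt{\log n}\big)^{s+\alpha}.$$
Hence $\mathcal R_n=O(n^{-1/2})$ if and only if $\sigma=O(n^{-1/(2s+2\alpha)}\sqrt{\log n})$.
\end{coro}

\textbf{Proof:} Take $\kappa(r)=\exp(\sigma^2r^2/2)$, and let $V$ be the component of $U$ along a leading eigenvector. Then (C4) and (C5)(a) hold with $L_0=2$. The equation $\exp(\sigma^2K_n^2)K_n^\gamma=n$ gives
$$\min\{c\sqrt{\log n}/\sigma,\ n^{1/(2s+2\alpha)}\}\le K_n\le\sqrt{\log n}/\sigma ,$$
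with $c^2=1-\gamma/(2s+2\alpha)$. Apply (\ref{simple}). \eop

Table \ref{tab} lists some cases of the two corollaries.

\begin{table}[h]
\caption{\label{tab}Minimax rates for the index at a fixed error level.}
\centering
\begin{tabular}{cccc}
\hline
$(s,\alpha)$&One Laplace error&Two Laplace errors&Normal error\\
\hline
$(2,1)$&$n^{-3/8}$&$n^{-1/4}$&$(\log n)^{-3/2}$\\
$(2,2)$&$n^{-8/17}$&$n^{-8/25}$&$(\log n)^{-2}$\\
$(3,2)$&$n^{-1/2}$&$n^{-5/14}$&$(\log n)^{-5/2}$\\
\hline
\end{tabular}
\end{table}

\emph{Remark 3.} Corollary \ref{NO} does not conflict with the root-$n$ theorem of Yang, Tong and Li (2016), because exactness of the extrapolant restricts the model. Their limiting indices $\beta(\lambda)$ are unit vectors. If these lie on a quadratic curve $\mathcal G(\lambda)$ at five or more grid points, the quartic $\|\mathcal G(\lambda)\|^2-1$ vanishes identically, so $\mathcal G$ is constant. Quadratic extrapolation is then exact only when the naive estimator is already consistent.

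\section{Conclusion}

The minimax rate for the index under covariate measurement error is given by (\ref{rate}). It yields exact root-$n$ thresholds, in terms of smoothness for ordinary smooth errors and in terms of the error level for normal errors. The link and the covariate density enter the rate symmetrically.

Our estimator uses $(s,\alpha,M)$ and the error law, and it searches a grid of $O(n^{(p-1)/2})$ points. We have not studied adaptation, limit distributions or finite-sample performance. The upper bound includes bounded covariates, whereas the lower bound uses unbounded ones. Under supersmooth errors, a bounded support can improve logarithmic rates in density deconvolution (Meister, 2007), and the same may happen here.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $c$ and $C$ denote positive constants with the dependence allowed in the relevant theorem. Lemmas \ref{ID} and \ref{SC} serve Theorem \ref{UB}, and Lemmas \ref{OP} and \ref{MIX} serve Theorem \ref{LB}.

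The function $L^{s+\alpha}\mathcal E_n(L)$ increases to infinity. By the definition of $K$, we have $r_n\ge\{4p(K+1)\}^{-(s+\alpha)}$, reading $K=0$ if $K$ does not exist. Theorem \ref{UB} is therefore trivial for bounded $K$, and we assume that $K$ exceeds a large constant. With $\epsilon=\kappa(4pK)/\sqrt n$, the definition of $K$ gives
\begin{equation}\label{tune}
\begin{gathered}
\epsilon\le K^{-\bar m}\le K^{-3/2},\qquad\epsilon^2K^{1/2}\le K^{-(s+\alpha)}\le Cr_n,\\
n^{-1/2}\kappa(L)(1+L)^{-m}\le r_n\quad\text{for }0\le L\le4pK .
\end{gathered}
\end{equation}
In particular $n\ge K^3\ge3J$. By (C3), (C4) and Plancherel's identity,
\begin{equation}\label{var}
{\rm var}\{\hat E_i(F_0+yF_1)\}\le\frac Cn\int\kappa(\|\omega\|)^2\big(|\widehat F_0|^2+|\widehat F_1|^2\big)d\omega .
\end{equation}
All functions to which $\hat E_i$ is applied have spectrum in $\{\|\omega\|\le4pK\}$. For them, (\ref{var}) is at most $C\epsilon^2(\|F_0\|_2^2+\|F_1\|_2^2)$.

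Fix $\theta$ and put $d=\dist(\theta,\beta)$. After replacing $(\beta,g)$ by $(-\beta,g(-\cdot))$ if necessary, $d=\|\theta-\beta\|$. The support of $v$ is a cube inside $\{\|x\|\le3/4\}$. Write $v=v_0(t-x^0_1)v_\perp(z)$ and define
$$\mu(t)=\frac{\int z\,v_\perp^2(z)f(t,z)dz}{\int v_\perp^2(z)f(t,z)dz}\quad(|t-x_1^0|\le a),\qquad
\Psi(\theta,x^0)=E[v^2\{Z-\mu(T)\}Y].$$
Let $Q(\theta)=\max_{j,x^0}|\Psi_j(\theta,x^0)|$. For every bounded $u$,
\begin{equation}\label{orth}
E[v^2\{Z-\mu(T)\}u(T)]=0 .
\end{equation}

\begin{lemm}\label{ID}
(i) There are constants $c_1,C_1>0$ with $c_1d\le Q(\theta)\le C_1d$.

(ii) For each $j$ and $x^0$ there are $u^0_Y,u^0_Z\in\mathcal S$ with
$$E[v^2\{g(\beta^TX)-u_Y^0(T)\}^2]\le C(K^{-s}+d)^2,\qquad E[v^2\{\mu_j(T)-u_Z^0(T)\}^2]\le CK^{-2\alpha}.$$
The functions $u_Y^0$, $u_Z^0$ and $u_Y^0u_Z^0$ have norm at most $C$ in $L^\infty$ and in $H^m$ of the circle.
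\end{lemm}

\textbf{Proof:} (i) On $\mathbb B$ we have $|g(\beta^Tx)-g(t)|\le Cd$, so (\ref{orth}) gives the upper bound. By (C2) and the choice of $a$, there is $x^0\in\mathcal N$ such that $g'(\beta^Tx)$ has constant sign and modulus at least $1/(2M)$ on the support of $v$. Write $\beta=(\beta_1,\beta_\perp)$, so that $\|\beta_\perp\|\ge d/\sqrt2$. Let $E_v$ refer to the probability proportional to $v^2dP$, and let $Z'$ be a conditionally independent copy of $Z$ given $T$. Then
$$\beta_\perp^T\Psi=\tfrac12E(v^2)\,E_v\big[\beta_\perp^T(Z-Z')\{g(\beta_1T+\beta_\perp^TZ)-g(\beta_1T+\beta_\perp^TZ')\}\big].$$
The density of $(T,Z,Z')$ is bounded below on a cube of side $a$. The mean value theorem now gives $|\beta_\perp^T\Psi|\ge c\|\beta_\perp\|^2$, and hence $\|\Psi\|\ge cd$.

(ii) For $r>0$, the space $H^r\cap L^\infty$ is closed under products and under composition with smooth functions vanishing at zero, and these operations preserve bounded sets (Bahouri, Chemin and Danchin, 2011, Corollary 2.86 and Theorem 2.87). Multiply $f$ by a smooth cutoff that is supported in $\mathbb B$ and equals one on $\{\|x\|\le3/4\}$. By the Cauchy--Schwarz inequality in $z$, the numerator and denominator of $\mu_j$ are then bounded in $H^\alpha(\mathbb R)\cap L^\infty$ and supported in $[-1,1]$. The denominator is at least $c$ for $|t-x_1^0|\le a$. So $\mu_j$ has a periodic extension bounded in $H^\alpha\cap L^\infty$. Likewise, the restriction of $g$ to $[-3/4,3/4]$ has a periodic extension bounded in $H^s$.

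Multiply the $k$th Fourier coefficient of each extension by $\chi(k/K)$. This operation is uniformly bounded on $L^\infty$ and on $H^m$, and its $L^2$ errors are $O(K^{-\alpha})$ and $O(K^{-s})$ respectively. The claims follow. \eop

\begin{lemm}\label{SC}
For every $\theta$, $x^0$, $j$ and $\eta>0$,
$$P(|\hat\Psi_j-\Psi_j|>\eta)\le CK^{-1/2}+C\eta^{-2}\big(r_n^2+d^2K^{-2\min(\alpha,1)}\big).$$
\end{lemm}

\textbf{Proof:} Write $Z,\mu,\Psi$ for their $j$th components, and let $R\in\{Y,Z\}$. We work in the Hilbert space
$$\mathcal H=L^2(\tilde v^2dP)\oplus L^2([-\pi,\pi],\tau\,dt),$$
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Identify $R$ with $(R,0)$, and $u\in\mathcal S$ with $(u(T),u)$. Then $\|u\|_\infty\le C(K/\tau)^{1/2}\|u\|$ on $\mathcal S$. Every Schwartz seminorm of $\tilde v-v$ decreases faster than any power of $K$. For $u\in\mathcal S$ we therefore have, with Lebesgue norms on $\mathbb R^p$,
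\begin{equation}\label{nik}
\|\tilde vu\|_2+\|vu\|_2\le C\|u\|,\qquad\|\tilde vu\|_\infty\le CK^{1/2}\|u\| .
\end{equation}
The first bound uses $f\ge1/M$ on $\mathbb B$ and $v=0$ off $\mathbb B$. For the second, $\tilde vu$ is the product of a function of $t$ with spectrum in $[-2K,2K]$ and a function of $z$ whose $L^\infty$ and $L^2$ norms are comparable. Apply Fourier inversion and the Cauchy--Schwarz inequality to the first factor.

\emph{Bias.} Let $u_R$ be the orthogonal projection of $R$ on $\mathcal S$. For a unit vector $u\in\mathcal S$,
$$\langle u_R-u_R^0,u\rangle=\langle R-u_R^0,u\rangle=E[v^2(R-u_R^0)u]+O(\tau^{1/2}).$$
In the last expectation we may replace $Y$ by $g(\beta^TX)$ and $Z$ by $\mu(T)$. Lemma \ref{ID}(ii) and (\ref{nik}) give
\begin{equation}\label{proj}
\|u_Z-u_Z^0\|\le CK^{-\alpha},\qquad\|u_Y-u_Y^0\|\le C(K^{-s}+d).
\end{equation}
By (\ref{orth}),
$$\langle Z-u_Z^0,Y-u_Y^0\rangle=\Psi+E[v^2(\mu-u_Z^0)\{g(\beta^TX)-u_Y^0\}]+O(\tau).$$
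Subtracting $\langle u_Z-u_Z^0,u_Y-u_Y^0\rangle$, we obtain
\begin{equation}\label{bias}
|\langle Z-u_Z,Y-u_Y\rangle-\Psi|\le CK^{-\alpha}(K^{-s}+d).
\end{equation}
Put $A_Z=1+K^{1/2-\alpha}$ and $A_Y=1+K^{1/2}d$. Then $\|\tilde vu_R\|_\infty\le CA_R$ by (\ref{nik}) and (\ref{proj}). Also, by (\ref{tune}),
\begin{equation}\label{AZ}
\epsilon^2K^{1/2}A_Z\le2K^{-(s+\alpha)},\qquad K^{-(s+\alpha)}A_Y\le Cr_n+d/K .
\end{equation}

\emph{The first two blocks.} Use coordinates in an orthonormal basis $(e_k)$ of $\mathcal S$, and let $\zeta_R=\hat u_R-u_R$. Equation (\ref{NE}) reads $(I+\Delta_R)\zeta_R=\xi_R$, where
$$(\Delta_R)_{kl}=(\hat E_i-E)[\tilde v^2e_ke_l],\qquad(\xi_R)_k=(\hat E_i-E)[\tilde v^2(R-u_R)e_k].$$
By (\ref{nik}), both the supremum and the integral of $\tilde v^2\sum_ke_k^2$ are at most $CK$. Hence (\ref{var}) yields, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{cov}
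E\|\Delta_R\|_F^2\le C\epsilon^2K^2\le C/K,\qquad E\langle\xi_R,u\rangle^2\le C\epsilon^2A_R^2\|u\|^2\quad(u\in\mathcal S).
\end{equation}
In particular $E\|\xi_R\|^2\le C\epsilon^2KA_R^2$. The event $\Omega_R=\{\|\Delta_R\|_F\le K^{-1/4}\}$ has probability at least $1-CK^{-1/2}$. Put $\rho_R=(\zeta_R-\xi_R)1_{\Omega_R}$. Then $\|\rho_R\|\le2K^{-1/4}\|\xi_R\|$, so $E\|\rho_R\|^2\le C\epsilon^2K^{1/2}A_R^2$.

On $\Omega=\Omega_Y\cap\Omega_Z$, expand $\langle\zeta_Z,\zeta_Y\rangle=\langle\xi_Z+\rho_Z,\xi_Y+\rho_Y\rangle$ and use the independence of the two blocks. Bound each term containing a $\xi$ by (\ref{cov}), conditionally on the other block. Bound $\langle\rho_Z,\rho_Y\rangle$ by $\|\rho_Z\|\|\rho_Y\|$. With (\ref{AZ}), this gives
\begin{equation}\label{quad}
\{E(\langle\zeta_Z,\zeta_Y\rangle^21_\Omega)\}^{1/2}\le C\epsilon^2K^{1/2}A_ZA_Y\le C(r_n+d/K).
\end{equation}

\emph{The third block.} Given the first two blocks, the mean of $\hat\Psi$ is
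$$\langle Z-\hat u_Z,Y-\hat u_Y\rangle=\langle Z-u_Z,Y-u_Y\rangle+\langle\zeta_Z,\zeta_Y\rangle ,$$
which is controlled by (\ref{bias}) and (\ref{quad}). It remains to bound the conditional variance.

Split $\tilde v^2(z-\hat u_Z)(y-\hat u_Y)$ into $\Phi^0=\tilde v^2(z-u_Z^0)(y-u_Y^0)$ and a remainder. The coefficients $F_0,F_1$ of $\Phi^0$ are bounded in $H^m(\mathbb R^p)$, by Lemma \ref{ID}(ii) and the uniform Schwartz bounds on $\tilde v$. So ${\rm var}(\hat E_3\Phi^0)\le Cr_n^2$ by (\ref{var}) and the second line of (\ref{tune}).

Let $N_R=\|\hat u_R-u_R^0\|1_{\Omega_R}$. On $\Omega$, by (\ref{var}) and (\ref{nik}), the remainder contributes a conditional standard deviation of at most
\begin{equation}\label{rem}
C\epsilon\,(N_Z+N_Y+K^{1/2}N_ZN_Y).
\end{equation}
The variables $N_Z$ and $N_Y$ are independent. Since $\epsilon K\le1$, (\ref{proj}) and (\ref{cov}) give
$$(EN_Z^2)^{1/2}\le C(K^{-\alpha}+\epsilon K^{1/2}A_Z),\qquad(EN_Y^2)^{1/2}\le C(K^{-s}+\epsilon K^{1/2}+d).$$
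By (\ref{tune}) and (\ref{AZ}), the root mean squares of $\epsilon N_Z$, $\epsilon N_Y$ and $K^{1/2}N_Y$ are at most $CK^{-(s+\alpha)}$, $C(r_n+d/K)$ and $CA_Y$ respectively. So (\ref{rem}) has root mean square at most $C(r_n+d/K)$. Chebyshev's inequality on $\Omega$ finishes the proof. \eop

We turn to the tools for Theorem \ref{LB}. Adding the independent noise $V'$ is a randomization, so it suffices to treat $U=V$. The class $\mathcal P$ is rotation invariant, and we use the coordinates $x=(x_1,z)$ of (C5). In Lemma \ref{OP} and the proof of Theorem \ref{LB}, $L\ge1$ is arbitrary, $N=4L_0L$, and $\kappa$ stands for $\kappa(L)$.

Let $q_1$ be the convolution of the Cauchy density with $(1-\cos t)/(\pi t^2)$. It has spectrum in $[-1,1]$, and $q_1(t)\asymp(1+t^2)^{-1}$. In case (a), let $q_2$ be the density proportional to $\chi(\|z\|/2)$. In case (b), let it be proportional to $(1+\|z\|^2)^{-k}$ with $k=\lceil p+2+L_0/\alpha\rceil$. Put $\bar f(x)=q_1(x_1)q_2(z)$.

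Under the reference law $P_*$, the vector $X$ has density $\bar f$ and $Y$ is an independent uniform sign. Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ refer to $L^2(P_*)$, and put $\mathcal Th=E_*\{h(X,Y)|W,Y\}$. This operator is a contraction. Call a function $h$, smooth in $x$, \emph{oscillating} if each $h(\cdot,z,y)$ is bounded and has distributional spectrum outside $(-N/2,N/2)$.

\begin{lemm}\label{OP}
There is a constant integer $j_0$ such that every oscillating $h$ satisfies
$$\|\mathcal Th\|_*\le\frac C\kappa\Big(\sum_{|j|\le j_0}\|\partial_z^jh\|_*^2\Big)^{1/2}.$$
\end{lemm}

\textbf{Proof:} Fix $y$ and put $H=\bar fh(\cdot,y)$. The spectrum of $H$ lies in $\{|\omega_1|\ge N/2-1\}\subset\{|\omega_1|\ge L_0L\}$. We must bound $\int(H*P_V)^2/(\bar f*P_V)$, where $P_V$ is the law of $V$.

Consider case (b). Since $E\|V\|^2\le pL_2$, we have $\bar f*P_V\ge c\bar f$. Moreover $1/\bar f\asymp\sum_{i\in\mathcal I}x^{2i}$, where $\mathcal I$ is the set of multi-indices with $i_1\le1$ and $i_2+\cdots+i_p\le k$. Take $j_0\ge\max(L_0,\ldots,L_{k+1})$. By Plancherel's identity, Leibniz's rule and (C5), the integral is at most
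\begin{align*}
C\sum_{i\in\mathcal I}\|\partial^i(\widehat H\,\overline{\phi_V})\|_2^2
&\le\frac C{\kappa^2}\sum_{i\in\mathcal I}\|(1+\|\omega_\perp\|)^{j_0}\partial^i\widehat H\|_2^2\\
&\le\frac C{\kappa^2}\sum_{i\in\mathcal I}\sum_{|j|\le j_0}\|\partial_z^j(x^iH)\|_2^2 .
\end{align*}
The claim follows because $|\partial_z^j(x^i\bar f)|\le C\bar f^{1/2}$ for $i\in\mathcal I$. In case (a) the convolution acts on $x_1$ alone. Apply the same argument in that variable for each $z$, with $q_1$ in place of $\bar f$ and $j_0=0$, and integrate against $q_2$. \eop

\begin{lemm}\label{MIX}
Let $\ell_0$ and $\ell_1$ be densities with respect to a probability $P_*$. Suppose they depend on a random element $\nu$ and take values in $[5/6,7/6]$. Put $B=\ell_0-\ell_1$ and $\bar B=E_\nu B$. Assume that
$$\|\ell_1-E_\nu\ell_1\|_*\le\varrho,\qquad\|B-\bar B\|_*\le\varrho,\qquad
E_\nu\exp\langle B-\bar B,G\rangle_*\le\exp(\varsigma^2\|G\|_*^2/2)$$
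for all $\nu$ and all $G\in L^2(P_*)$. Then the Kullback--Leibler divergence satisfies
$$\KL\big(E_\nu\ell_0^{\otimes n},\,E_\nu\ell_1^{\otimes n}\big)\le4n\|\bar B\|_*^2+144\,n^2\varrho^2\varsigma^2 .$$
\end{lemm}

\textbf{Proof:} Consider a larger experiment. Given $\nu$, draw $n$ observations from the density $2\ell_1-1$. Then draw $n$ more, from $1+2B$ under hypothesis 0 and from the density $1$ under hypothesis 1. Choosing the $i$th observation from either sample by a fair coin reproduces the original experiment. It therefore suffices to bound the divergence in the larger one.

The first sample has the same law under both hypotheses. Let $\mathcal F_i$ be generated by it and the first $i$ observations of the second sample. By the chain rule and the inequality $\KL\le\chi^2$, the divergence is at most
$$4\sum_{i=0}^{n-1}E\|E(B|\mathcal F_i)\|_*^2=4n\|\bar B\|_*^2+4\sum_{i=0}^{n-1}E\|E(B|\mathcal F_i)-\bar B\|_*^2 ,$$
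with expectations under hypothesis 0. Let $\pi$ be the law of $\nu$, and $\pi_i$ its posterior given $\mathcal F_i$. Apply the variational inequality $\int F\,d\pi_i\le\KL(\pi_i,\pi)+\log\int e^Fd\pi$ to $F=\langle B-\bar B,G\rangle_*$, with $G=\{E(B|\mathcal F_i)-\bar B\}/\varsigma^2$. As in Russo and Zou (2016), this gives
$$\|E(B|\mathcal F_i)-\bar B\|_*^2\le2\varsigma^2\,\KL(\pi_i,\pi).$$
The mean of $\KL(\pi_i,\pi)$ is at most the mutual information between $\nu$ and all $2n$ observations. That is at most the mean divergence of their law given $\nu$ from any fixed law. Take the product law with densities $2E_\nu\ell_1-1\ge2/3$ and $1+2\bar B\ge1/3$. Using $\KL\le\chi^2$ again, we get $E\,\KL(\pi_i,\pi)\le n(6\varrho^2+12\varrho^2)$, and the lemma follows. \eop

\textbf{Proof of Theorem \ref{UB}:} Let $\theta$ be a unit vector and let $\max(d,r_n)\le\eta\le2$. Recall that $K^{-(s+\alpha)}\le Cr_n$. By Lemma \ref{SC}, in any one group,
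$$P\Big(\max_{j,x^0}|\hat\Psi_j-\Psi_j|>c_1\eta/4\Big)\le C(r_n/\eta)^{\gamma_0}.$$
The median can deviate from $Q(\theta)$ by more than $c_1\eta/4$ only if this event occurs in more than half of the $J$ independent groups. Thus
\begin{equation}\label{med}
P\{|\hat Q(\theta)-Q(\theta)|>c_1\eta/4\}\le C(r_n/\eta)^{p+2}.
\end{equation}
Choose $\theta_0\in\Theta_n$ within $r_n$ of $\beta$, and let $(4C_1/c_1)r_n\le\eta\le2$. If $\dist(\hat\beta,\beta)>\eta$, then either $\hat Q(\theta_0)>c_1\eta/2$, or $\hat Q(\theta)\le c_1\dist(\theta,\beta)/2$ for some $\theta\in\Theta_n$ with $\dist(\theta,\beta)>\eta$. Lemma \ref{ID}(i) and (\ref{med}) bound the probabilities of these events. At most $C(2^l\eta/r_n)^{p-1}$ grid points have $\dist(\theta,\beta)\le2^{l+1}\eta$. Hence
$$P\{\dist(\hat\beta,\beta)>\eta\}\le C\sum_{l\ge0}(2^l\eta/r_n)^{p-1}(2^l\eta/r_n)^{-p-2}\le C(r_n/\eta)^3 .$$
Integrating against $2\eta\,d\eta$ proves the theorem. \eop

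\textbf{Proof of Theorem \ref{LB}:} \emph{Two oscillations.} Let $\varphi$ be a real Schwartz function with spectrum in $[-1,1]$ and $\int\varphi^2=1$. Poisson's formula gives $\sum_l\varphi^2(t-l)=1$. We use two envelopes,
$$S\equiv1\qquad\text{and}\qquad S(t)=\sum_{l\in\mathbb Z}\nu_l\,\varphi(Nt-l),$$
where the $\nu_l$ are independent uniform signs. For either envelope, put
$$\psi_A=S\cos2Nt+\cos6Nt,\qquad\psi_B=2S\cos2Nt+2(1-S^2)\cos6Nt .$$
Then $\psi_A\psi_B=1+\psi_C$, where
$$\psi_C=S^2\cos4Nt+(1-S^2)\cos12Nt+S(2-S^2)(\cos4Nt+\cos8Nt).$$
Since $S$ has spectrum in $[-N,N]$, the three functions $\psi_A,\psi_B,\psi_C$ have spectrum outside $(-N,N)$. Their $j$th derivatives are bounded by $C_jN^j$. For the random envelope we have $E_\nu S=0$ and $E_\nu S^2=1$, so $E_\nu\psi_B=0$. Changing one sign $\nu_l$ changes the $j$th derivative of each function by at most $C_jN^j(1+|Nt-l|)^{-2}$.

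\emph{Two hypotheses.} Let $c_0\le1$ be a small constant; the constants $C$ below do not depend on it. Put
$$\delta_A=c_0N^{-m},\qquad0<\delta_B\le c_0N^{-\bar m},\qquad\vartheta=\delta_A\delta_B,\qquad x'=x_1+\vartheta x_p .$$
With $\bar g(t)=(\sin t)/8$, define
$$D(x)=\{\bar g(x')-\bar g(x_1)\}/\vartheta,\qquad D_1=\chi\{x_p/(4N^\alpha)\}D,\qquad D_2=D-D_1 .$$
Then $|D|\le|x_p|/8$ and $|D_1|\le N^\alpha$, and $D(\cdot,z)$ has spectrum in $\{-1,1\}$. In case (a), $D_2=0$ on the support of $\bar f$. In case (b), $\|D_2\|_*^2\le CN^{-\alpha(2k-p-1)}\le CN^{-2L_0}$. In both cases,
\begin{equation}\label{tail}
\|D_2\|_*\le C/\kappa .
\end{equation}

Under hypothesis $i\in\{0,1\}$, let $X$ have density $f_i$, and let $Y\in\{-1,1\}$ have conditional mean $g_i(X)$. Functions of one variable are evaluated at $x_1$ unless indicated otherwise. If $s\ge\alpha$, take
$$f_0=f_1=\bar f\,(1+\delta_AD_1\psi_A),\qquad g_0=\bar g+\delta_B\psi_B,\qquad g_1=\bar g(x').$$
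If $s<\alpha$, take
$$f_0=\bar f\,(1+\delta_BD_1\psi_B),\quad f_1=\bar f,\qquad g_0=\bar g+\delta_A\psi_A,\quad g_1=(\bar g+\delta_A\psi_A)(x').$$

In both cases the density perturbation has amplitude at most $c_0N^{-\alpha}$, and the link perturbation has amplitude at most $c_0N^{-s}$. So $|f_i/\bar f-1|\le Cc_0$. Each $f_i$ integrates to one, since the spectrum of $f_i-\bar f$ avoids the origin. The derivative bounds and interpolation bound the Sobolev norms in (C1) and (C2) by a constant. For small $c_0$, each link has derivative at least $1/16$ at zero. Hence both laws lie in $\mathcal P$, for every $\nu$, once $M$ exceeds a constant $M_*$. Their indices are proportional to $(1,0,\ldots,0)^T$ and $(1,0,\ldots,0,\vartheta)^T$. They do not depend on $\nu$, and their distance is at least $\vartheta/2$.

\emph{The observed laws.} The density of $(W,Y)$ with respect to its law under $P_*$ is $\ell_i=\mathcal Th_i$, where $h_i=(f_i/\bar f)(1+yg_i)$. For small $c_0$ it takes values in $[5/6,7/6]$. The identity $\psi_A\psi_B=1+\psi_C$ makes the slowly varying terms $y\vartheta D_1$ cancel, and we find
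\begin{equation}\label{dec}
h_0-h_1=\delta_BH_1+\vartheta H_2-y\vartheta D_2,\qquad h_1=1+y\bar g(x')+\delta_AH_3 .
\end{equation}
Here, if $s\ge\alpha$,
$$H_1=y\psi_B,\qquad H_2=yD_1(\psi_C-\delta_AD\psi_A),\qquad H_3=D_1\psi_A\{1+y\bar g(x')\}.$$
If $s<\alpha$, then $H_1=(1+y\bar g)D_1\psi_B$, $H_3=y\psi_A(x')$ and
$$H_2=yD_1\psi_C-y\delta_Ax_p\int_0^1\psi_A'(x_1+u\vartheta x_p)\,du .$$
Each $H_i$ is oscillating, because the factors multiplying the $\psi$'s shift frequencies by at most $2\le N/2$. We have $\vartheta N\le1$, and also $\delta_AN\le1$ when $s<\alpha$. So the $z$-derivatives of $H_i$ up to order $j_0$ are bounded by $C(1+x_p^2)$, which lies in $L^2(P_*)$.

Let $B=\ell_0-\ell_1$. Lemma \ref{OP}, (\ref{tail}) and (\ref{dec}) give
\begin{equation}\label{norms}
\|B\|_*\le C\delta_B/\kappa,\qquad\|\ell_1-E_\nu\ell_1\|_*\le C\delta_A/\kappa .
\end{equation}
Write $\epsilon=\kappa/\sqrt n$ from now on.

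\emph{The constant envelope.} The divergence between the laws of the two samples is at most $Cn\|B\|_*^2\le C\delta_B^2/\epsilon^2$. With $\delta_B=c_0\min(N^{-\bar m},\epsilon)$ it is at most $Cc_0^2$, and
\begin{equation}\label{th1}
\vartheta=c_0^2\min\{N^{-(s+\alpha)},\ \epsilon N^{-m}\}.
\end{equation}

\emph{The random envelope.} Now $E_\nu H_1=0$, so $\|\bar B\|_*\le C\vartheta/\kappa$. Since $\delta_B\le\delta_A$, (\ref{norms}) allows $\varrho=C\delta_A/\kappa$ in Lemma \ref{MIX}. To find $\varsigma$, fix $G$. By Lemma \ref{OP} and the Hahn--Banach and Riesz theorems, there is $\Gamma(x,y)\ge0$ with $\|\Gamma\|_*\le C\|G\|_*/\kappa$ such that
$$|\langle\mathcal Th,G\rangle_*|\le E_*\Big(\Gamma\max_{|j|\le j_0}|\partial_z^jh|\Big)$$
for every oscillating $h$ with these derivatives in $L^2(P_*)$. Changing $\nu_l$ changes $h_0-h_1$ by an oscillating function whose $z$-derivatives are bounded by $C\delta_B(1+x_p^2)\Lambda_l(x)$, where
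$$\Lambda_l(x)=(1+|Nx_1-l|)^{-2}+\int_0^1\{1+|N(x_1+u\vartheta x_p)-l|\}^{-2}du .$$
We have $\sum_l\Lambda_l\le C$ and $E_*\{(1+X_p^2)^2\Lambda_l\}\le C/N$. Let $\eta_l$ be the largest change in $\langle B,G\rangle_*$ caused by changing $\nu_l$. The Cauchy--Schwarz inequality gives
$$\sum_l\eta_l^2\le\frac{C\delta_B^2}N\sum_lE_*(\Gamma^2\Lambda_l)\le\frac{C\delta_B^2}{N\kappa^2}\|G\|_*^2 .$$
A function $F$ of independent variables with bounded differences $\eta_l$ satisfies $E\exp(F-EF)\le\exp(\sum_l\eta_l^2/8)$ (McDiarmid, 1989). This extends to countably many variables by martingale convergence and Fatou's lemma. So we may take $\varsigma^2=C\delta_B^2/(N\kappa^2)$. By Lemma \ref{MIX}, the divergence between the two mixtures is at most
$$C\vartheta^2/\epsilon^2+C\vartheta^2/(N\epsilon^4).$$
Choose $\delta_B=c_0\min(N^{-\bar m},\epsilon^2N^{m+1/2})$, so that
\begin{equation}\label{th2}
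\vartheta=c_0^2\min\{N^{-(s+\alpha)},\ \epsilon^2N^{1/2}\}.
\end{equation}
Bounding the minimum by the geometric mean shows that $\vartheta\le c_0^2\epsilon$. The divergence is therefore at most $Cc_0^4$.

\emph{Completion.} Fix $c_0$ so that both divergences are at most $1/2$. By Pinsker's inequality, the total variation distances are at most $1/2$, and every test has an error probability of at least $1/4$ under one hypothesis. The indices are at least $\vartheta/2$ apart. Hence every estimator satisfies
$$\sup_{P\in\mathcal P}P\{\dist(\tilde\beta,\beta)\ge\vartheta/4\}\ge1/4$$
for each of the values (\ref{th1}) and (\ref{th2}). Since $N=4L_0L$, the larger of the two is at least $c\min\{L^{-(s+\alpha)},\mathcal E_n(L)\}$. It remains to choose $L$ so that this minimum is at least $r_n/2$. \eop

\section*{References}
\begin{description}\small\itemsep0pt
\item Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.
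\item Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scand. J. Statist.} 46, 517--544.
\item Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.
\item Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.
\item Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. \emph{J. Amer. Statist. Assoc.} 87, 1040--1050.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
\item Dong, H., Otsu, T. and Taylor, L. (2021). Average derivative estimation under measurement error. \emph{Econometric Theory}, doi:10.1017/S0266466620000432.
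\item Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1900--1925.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Ann. Statist.} 21, 157--178.
\item Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. \emph{Ann. Statist.} 35, 2143--2172.
\item Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. \emph{Statist. Sinica} 15, 99--116.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
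\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16, 63--76.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. \emph{Biometrika} 77, 127--137.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}, 1232--1240.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
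\item Yang, Y., Tong, T. and Li, G. (2016). SIMEX estimation for single-index model with covariate measurement error. arXiv:1611.06653.
\end{description}

\end{document}
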